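\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{dfn}{Definition}
\newtheorem{prp}{Proposition}
\newtheorem{exm}{Example}
\newtheorem{rem}{Remark}
\newtheorem{thm}{Theorem}
\newenvironment{prf}{\par\noindent\textbf{Proof.~}}{\hfill$\blacksquare$\par\medskip}

\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\T}{\mathcal T}
\newcommand{\Cl}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\newcommand{\nrm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\E}[1]{\mathbb E\left[#1\right]}
\newcommand{\PP}[1]{\mathbb P\left[#1\right]}
\newcommand{\low}{\text{low}}
\newcommand{\up}{\text{up}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Sharp Thresholds for Lyapunov Functions That Decay\\ with a Given Probability in Linear Stochastic Systems}
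\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note studies Lyapunov functions that are only required to decay with probability $1-\eta$ at each step, with nothing assumed on the remaining event.
We ask for which $\eta$ such a function proves that the system can be stabilized.
For general nonlinear systems, no $\eta>0$ is small enough.
For discrete-time linear control systems with i.i.d.\ square-integrable coefficients, we find the exact threshold in $\eta$ for each noise law, uniformly over all state and action dimensions.
Below it, any such function implies mean-square stabilizability by linear feedback.
Above it, some system has such a function and diverges almost surely.
The critical decay probability is $0.6826\ldots$ for Gaussian noise and $1-e^{-2}$ for the class of log-concave noises.
For the latter class, the highest moment whose stabilizability is certified has order $(1.795\ldots+o(1))\log(1/\eta)$ as $\eta\to0$.
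We also find the exact threshold in the converse direction, from a linear mean-square stabilizer to a Lyapunov function.
\end{abstract}

\section*{Notation}

\renewcommand{\arraystretch}{1.2}
\begin{center}
\begin{tabular}{|l|p{0.72\linewidth}|}
\hline
\textbf{Symbol} & \textbf{Meaning} \\ \hline
$\nrm{\bullet}$ & Euclidean norm \\ \hline
$(\bullet)_+$ & Positive part \\ \hline
$\mathcal K_\infty$ & Increasing homeomorphisms of $\R_{\ge0}$ \\ \hline
$S_t,\ A_t,\ X_t$ & State, action and noise at step $t$ \\ \hline
$\mu,\ X$ & Noise law on $\R^k$ and a random vector with this law \\ \hline
$g,\ Z$ & Standard Gaussian variable, exponential variable with mean one \\ \hline
$\G,\ d_\G$ & Goal set and the distance to it \\ \hline
$\T,\ \T_0$ & Bellman operators, see \eqref{eqn_bellman} \\ \hline
$\eta_-(\mu),\ \eta_+(\mu)$ & Direct and converse thresholds, see \eqref{eqn_thresholds} \\ \hline
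\end{tabular}
\end{center}

\section{Introduction}

Stochastic Lyapunov theory is usually built on decay in mean, both in direct theorems \cite{Kushner} and in converse ones \cite{Teel}.
Osinenko and Yaremenko \cite{OY}, adapting the deterministic construction of \cite{JiangWang}, considered functions that instead decay with probability at least $1-\eta$ at each step.
They argued that such a function yields stabilization with probability $1-\eta$.
However, failures of decay accumulate along a trajectory, and the condition does not bound their size.
Example~\ref{exm_nonlinear} below shows that the implication fails in general for every $\eta>0$.
The present note asks how much of it can be recovered for linear systems.

For linear systems with random coefficients, the relation between mean-square stabilizability and quadratic value functions is classical \cite{DeKoning}.
Gravell, Mohajerin Esfahani and Summers \cite{Gravell} passed from mean-square stability to robustness against bounded perturbations.
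Our direct theorems go the opposite way: they start from robustness against a set of noise values, which may depend arbitrarily on the state.

The closest line of work is risk-aware stability.
Lyapunov conditions under coherent risk measures were given in \cite{Singh} for multiplicative noise, and stability under additive noise was studied in \cite{Kishida,Chapman}.
The risk measures in those conditions respond to the size of the bad outcomes.
Decay with a given probability constrains only a quantile, so those arguments do not apply to it.
We know of no earlier result that derives moment stabilizability of general linear systems from such a constraint.

One step of our method comes from semidefinite relaxation \cite{BenTal,He}: if a quadratic function exceeds its mean with a definite probability, then it does so somewhere on every sufficiently likely set.
We iterate this step along the Bellman recursion, and extend it to non-quadratic value functions by the localization method \cite{LS,FG}.

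The results have the following features.
\begin{itemize}
\item The threshold for mean-square stabilizability is exact for every noise law with finite second moments (Theorem~\ref{thm_direct}). The Lyapunov function need not be convex or homogeneous, and the policy that makes it decay is arbitrary.
\item For log-concave noise, a smaller $\eta$ certifies higher moments. The asymptotic rate of this exchange is found exactly (Theorem~\ref{thm_moments}). No threshold deteriorates with the dimension of the state, the action or the log-concave noise.
\item The converse direction has its own exact threshold (Theorem~\ref{thm_converse}). For Gaussian noise, decay with probability $0.6826\ldots$ implies mean-square stabilizability by linear feedback, which in turn implies decay with probability $1/2$. Neither number can be improved.
\end{itemize}

\section{Background and problem statement}

We work with the controlled Markov chain
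\begin{equation}
\label{eqn_sys}
S_{t+1}=\Phi(S_t,A_t,X_t):=F(X_t)S_t+G(X_t)A_t+B(X_t).
\end{equation}
Here $S_t\in\R^n$ is the \textit{state} and $A_t\in\R^m$ is the \textit{action}, with $m=0$ allowed.
The \textit{noise} vectors $X_t\in\R^k$ are independent with common law $\mu$, and the maps $F,G,B$ are affine.
Every linear system with i.i.d.\ coefficients has this form, since $X_t$ may list the coefficients themselves.

The law $\mu$ is \textit{log-concave} if it has a log-concave density on some affine subspace.
Gaussian laws, exponential laws and uniform laws on convex bodies are examples.
A log-concave law has convex support and finite moments, and remains log-concave when conditioned on a convex set.

The following is the decay property considered in \cite[Theorem 1 and Section 3.1]{OY}.

\begin{dfn}
\label{dfn_lf}
Let $\eta\in(0,1)$ and let $\G\ni0$ be compact.
A continuous $L:\R^n\to\R_{\ge0}$ is an $\eta$-Lyapunov function ($\eta$-LF) with goal $\G$ if there are $\kappa_\low,\kappa_\up\in\mathcal K_\infty$ and a continuous $\nu:(0,\infty)\to(0,\infty)$ such that
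\begin{enumerate}
\item[i)] for every $s\notin\G$ there is an action $a$ with
\[
\PP{L(\Phi(s,a,X))-L(s)\le-\nu(d_\G(s))}\ge1-\eta;
\]
\item[ii)] $\kappa_\low(d_\G(s))\le L(s)\le\kappa_\up(d_\G(s))$ for all $s$.
\end{enumerate}
\end{dfn}

Randomized actions add nothing here, because the probability in i) would then be an average over $a$.
When the goal is not specified, any compact goal is allowed.

\begin{dfn}
\label{dfn_stab}
Let $p\ge2$ and let $\mu$ have a finite $p$-th moment.
System \eqref{eqn_sys} is stabilizable in $p$-th mean if there are a continuous policy $\pi$, with $\pi(cs)=c\pi(s)$ for all $c\in\R$, and constants $C>0$, $\lambda\in(0,1)$ such that $A_t=\pi(S_t)$ gives
\[
\E{\nrm{S_t}^p}^{1/p}\le C\lambda^t\nrm{s_0}+C\,\E{\nrm{B(X)}^p}^{1/p}
\]
for all $s_0$, all $t$ and every choice of the affine term $B$.
For $p=2$ we speak of mean-square stabilizability.
\end{dfn}

If $B=0$, such a policy drives the state to zero exponentially fast almost surely, by the Borel--Cantelli lemma.
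The next example shows what cannot be expected of an $\eta$-LF.

\begin{exm}
\label{exm_nonlinear}
Given $\eta\in(0,1)$, choose $\sigma>0$ with $\PP{\abs{\sigma g}\le1}\ge1-\eta$.
Let $S_{t+1}=(1+\sigma X_t)A_t$ with scalar standard Gaussian noise.
Take $L(s)=\max(s,-Ms)$ with $M\ge1$, and $A_t=L(S_t)/4$.
Then $L(S_{t+1})\le L(S_t)/2$ whenever $\abs{\sigma X_t}\le1$, so $L$ is an $\eta$-LF with goal $\{0\}$.
On the other hand, for $s_0\ne0$ the process $\log L(S_t)$ is a random walk with mean step
\[
\E{\log\abs{1+\sigma g}}-\log4+\PP{\sigma g<-1}\log M.
\]
For large $M$ this is positive, and $\abs{S_t}\to\infty$ almost surely.
If the goal has to be a neighborhood of the origin, use $(L-1)_+$ as the Lyapunov function.
\end{exm}

Thus the policy that makes $L$ decay need not stabilize the system.
Moreover, the closed loop is a piecewise linear system without actions that has an $\eta$-LF and diverges.
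The \textbf{aim of this work} is therefore to determine for which $\eta$ an $\eta$-LF of the linear system \eqref{eqn_sys} guarantees that \textit{some} policy stabilizes it, and in which moments.
For the second moment, the answer is expressed through
\begin{equation}
\label{eqn_thresholds}
\eta_-(\mu):=\inf_q\PP{q(X)\ge\E{q(X)}},\qquad
\eta_+(\mu):=\sup_q\PP{q(X)>\E{q(X)}},
\end{equation}
where $q$ ranges over the convex polynomials on $\R^k$ of degree at most two.
We call these \textit{convex quadratics}.

\section{Results}

We begin with the only consequence of Definition~\ref{dfn_lf} that will be used.

\begin{prp}
\label{prp_paths}
Suppose that \eqref{eqn_sys} has an $\eta$-LF.
Then there are $R>0$, actions $a(s)$ and closed sets $D(s)\subseteq\R^k$ with $\mu(D(s))\ge1-\eta$, $s\in\R^n$, with the following property.
Call a sequence favorable if
\[
s_{t+1}=\Phi(s_t,a(s_t),x_t),\qquad x_t\in D(s_t).
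\]
For each $s_0$, the favorable sequences starting at $s_0$ are uniformly bounded, and they satisfy $\nrm{s_t}\le R$ after a time that depends only on $s_0$.
\end{prp}

\begin{prf}
For $s\notin\G$, take $a(s)$ from Definition~\ref{dfn_lf} and let $D(s)$ be the set of noise values for which the decay inequality holds.
For $s\in\G$, take $a(s)=0$ and let $D(s)$ be a fixed closed ball $D$ with $\mu(D)\ge1-\eta$.
Let $\ell>0$ bound $L$ on the compact set $\Phi(\G,0,D)$.

A favorable sequence never leaves the bounded set $\{L\le\ell\}$ once it has entered it.
Before that, $L(s_t)$ decreases and $d_\G(s_t)$ stays in $[\kappa_\up^{-1}(\ell),\kappa_\low^{-1}(L(s_0))]$.
On this interval $\nu\ge\nu_0$ for some $\nu_0>0$.
Hence the sequence enters $\{L\le\ell\}$ within $L(s_0)/\nu_0+1$ steps.
\end{prf}

The actual trajectory may be favorable with probability zero.
Nevertheless, favorable sequences bound expected costs, provided the value functions belong to a suitable class.
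Put
\begin{equation}
\label{eqn_bellman}
(\T V)(s):=\inf_{a\in\R^m}\E{V(\Phi(s,a,X))},
\end{equation}
and let $\T_0$ be the same operator with $B=0$.

\begin{dfn}
Let $p\ge2$ and let $\mu$ have a finite $p$-th moment.
Let $\Cl$ be a class of nonnegative convex functions on Euclidean spaces, each bounded by a multiple of $1+\nrm{\bullet}^p$.
The class is $p$-admissible if it contains $\nrm{\bullet}^p$ in every dimension and is closed under nonnegative linear combinations, affine substitutions and the operators $\T$ of all systems \eqref{eqn_sys} with noise law $\mu$.
\end{dfn}

\begin{exm}
\label{exm_quadratic}
The nonnegative convex quadratics form a $2$-admissible class, since averaging and minimization over a group of variables preserve them.
\end{exm}

\begin{prp}
\label{prp_transfer}
Let $\Cl$ be $p$-admissible, and suppose that $\PP{f(X)\ge\E{f(X)}}\ge\eta_0$ for every $f\in\Cl$ defined on $\R^k$.
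Assume that either $\eta<\eta_0$, or $\eta=\eta_0$ and $\mu$ has connected support.
If \eqref{eqn_sys} has an $\eta$-LF, then it is stabilizable in $p$-th mean.
For the class of Example~\ref{exm_quadratic}, the stabilizing policy can be taken linear.
\end{prp}

\begin{prf}
First, we claim that every closed set $D$ with $\mu(D)\ge1-\eta$ meets the closed set $H:=\{f\ge\E{f(X)}\}$, for every $f\in\Cl$ on $\R^k$.
If $\eta<\eta_0$, this follows from $\mu(D)+\mu(H)>1$.
If $\eta=\eta_0$ and the sets were disjoint, their union would be closed and of full measure.
It would then contain the support of $\mu$ and split it into two nonempty closed parts, contrary to connectedness.

For $\alpha\in(0,1)$, define $V_0=U_0=0$ and
\[
V_{N+1}:=\nrm{\bullet}^p+\alpha\T V_N,\qquad
U_{N+1}:=\nrm{\bullet}^p+\alpha\T_0U_N.
\]
All these functions lie in $\Cl$.
Fix $N$ and $s_0$, and build a favorable sequence as follows.
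Given $s_t$ with $t<N$, apply the claim to $D(s_t)$ and $f(x)=V_{N-t-1}(\Phi(s_t,a(s_t),x))$.
This gives $x_t\in D(s_t)$ with
\[
V_{N-t-1}(s_{t+1})=f(x_t)\ge\E{f(X)}\ge(\T V_{N-t-1})(s_t).
\]
Thus $V_{N-t}(s_t)\le\nrm{s_t}^p+\alpha V_{N-t-1}(s_{t+1})$.
Iterating and using Proposition~\ref{prp_paths}, we obtain
\begin{equation}
\label{eqn_Vbound}
V_N(s_0)\le\sum_{t<N}\alpha^t\nrm{s_t}^p\le C(s_0)+\frac{R^p}{1-\alpha},
\end{equation}
where $C(s_0)$ depends on neither $N$ nor $\alpha$.

Next, we remove the additive term.
The difference $\Phi(s,a,x)-\Phi(s',a',x)$ equals $F(x)(s-s')+G(x)(a-a')$, so induction on $N$ gives
\begin{equation}
\label{eqn_difference}
U_N(s-s')\le2^{p-1}\big(V_N(s)+V_N(s')\big).
\end{equation}
The functions $U_N$ increase with $N$ and satisfy $U_N(cs)=\abs c^pU_N(s)$.
By \eqref{eqn_Vbound} and \eqref{eqn_difference} with $s'=0$, they converge to a finite convex function $U^\alpha$, and
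\[
\limsup_{\alpha\to1}\,(1-\alpha)U^\alpha(s)\le(2R)^p\qquad\text{for every }s.
\]
The left side is homogeneous of degree $p$ in $s$, so it must vanish.
On the unit ball, $U^\alpha$ is bounded by its largest value at a vertex of $[-1,1]^n$.
We may therefore fix $\alpha$ such that
\[
(1-\alpha)U^\alpha\le\tfrac14\nrm{\bullet}^p.
\]
By Dini's theorem on the unit sphere, there is $N\ge1$ with $U_{N+1}\le U_N+\frac12\nrm{\bullet}^p$.
For $U:=U_N$ this gives
\[
\alpha\T_0U\le U-\tfrac12\nrm{\bullet}^p\le\alpha U-\tfrac14\nrm{\bullet}^p,
\qquad\text{whence}\qquad
\T_0U\le U-\tfrac14\nrm{\bullet}^p\le\alpha U.
\]

Finally, we construct the policy.
The function $U$ is the sum of $\nrm{\bullet}^p$ and a nonnegative convex function.
Hence it is strictly convex, and by homogeneity $U^{1/p}$ is a norm.
Restrict the actions to the orthogonal complement of $\{a:G(X)a=0\text{ a.s.}\}$.
There, $\E{U(F(X)s+G(X)a)}$ is continuous in $(s,a)$, strictly convex in $a$, and coercive in $a$ locally uniformly in $s$.
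Its unique minimizer $\pi(s)$ is thus continuous and homogeneous, and it is linear if $U$ is quadratic.
Under $\pi$, Minkowski's inequality gives
\[
\E{U(S_{t+1})}^{1/p}\le\alpha^{1/p}\,\E{U(S_t)}^{1/p}+\E{U(B(X))}^{1/p}
\]
for every affine $B$.
Iterating this proves the estimate in Definition~\ref{dfn_stab}.
\end{prf}

Using a value function with discount close to one as a Lyapunov function is a familiar device, see \cite{Postoyan}.
The $\eta$-LF enters only through \eqref{eqn_Vbound}.

\begin{rem}
\label{rem_rate}
If the decay of $L$ is achieved by a linear policy $a=Ks$, then this very policy is stabilizing: apply Proposition~\ref{prp_transfer} to the closed loop, with $m=0$.
Rates are preserved as well.
Suppose in addition that $B=0$, that $c_1\nrm s\le L(s)\le c_2\nrm s$, and that from each state $L$ contracts by a factor $\lambda$ with probability at least $1-\eta$.
Choosing $x_t$ as above for the closed-loop functions $\T^N\nrm{\bullet}^p$ gives
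\[
\E{\nrm{S_t}^p}^{1/p}\le(c_2/c_1)\lambda^t\nrm{s_0}.
\]
This is the same bound that one would get if the decay never failed.
\end{rem}

For $p>2$, value functions are in general not polynomials, even when $p$ is even.
We need a property that survives minimization over actions and still controls the probability of exceeding the mean.
Convexity alone is insufficient, as $(g-c)_+$ with large $c$ shows.

\begin{dfn}
Let $\beta>1$.
A convex function $f:\R^d\to\R$ of polynomial growth is $\beta$-regular if
\begin{equation}
\label{eqn_regular}
\E{f(x+Zv)}\le\Big(1-\frac1\beta\Big)f(x)+\frac1\beta f(x+\beta v)\qquad\text{for all }x,v\in\R^d.
\end{equation}
\end{dfn}

Every convex quadratic is $2$-regular, because $Z$ has the same first two moments as the uniform law on $\{0,2\}$.

\begin{prp}
\label{prp_regular}
Let $p\ge2$ and let $\mu$ have a finite $p$-th moment.
Suppose that $\beta>1$ satisfies
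\begin{equation}
\label{eqn_twopoint}
\E{\abs{Z-x}^p}\le\Big(1-\frac1\beta\Big)\abs x^p+\frac1\beta\abs{\beta-x}^p\qquad\text{for all }x\in\R.
\end{equation}
Then the nonnegative $\beta$-regular functions bounded by a multiple of $1+\nrm{\bullet}^p$ form a $p$-admissible class.
Condition \eqref{eqn_twopoint} holds whenever
\begin{equation}
\label{eqn_explicit}
\beta\ge8\qquad\text{and}\qquad2\beta\,\Gamma(p-1)\,e^{-\beta/2}\le(\beta/2-2)^{p-2}.
\end{equation}
\end{prp}

\begin{prf}
Property \eqref{eqn_regular} is preserved by nonnegative linear combinations, averages and affine substitutions.
By \eqref{eqn_twopoint} and scaling, it holds for $\abs{\langle u,\bullet\rangle}^p$ with any vector $u$.
Averaging over a standard Gaussian $u$ gives it for $\nrm{\bullet}^p$.

Now let $f(s)=\inf_ah(s,a)$ with $h\ge0$ being $\beta$-regular.
Then $f$ is convex and $f\le h(\bullet,0)$.
For any $a_0,a_1$, apply \eqref{eqn_regular} to $h$ at $(s,a_0)$ in the direction $(v,(a_1-a_0)/\beta)$.
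This gives
\[
\E{f(s+Zv)}\le\Big(1-\frac1\beta\Big)h(s,a_0)+\frac1\beta h(s+\beta v,a_1).
\]
Minimizing over $a_0$ and $a_1$ shows that $f$ is $\beta$-regular.
Hence the class is closed under $\T$.

Assume now \eqref{eqn_explicit} and put $r=p-2$.
Both laws compared in \eqref{eqn_twopoint} have mean one.
By Taylor's formula at zero, the right side minus the left side equals
\[
p(p-1)\int_0^\infty\abs{u-x}^r\chi(u)\diff u,\qquad\chi(u):=(1-u/\beta)_+-e^{-u}.
\]
The function $\chi$ is concave on $[0,\beta]$, vanishes at $0$, and is at least $1/(2\beta)$ at $1$ and at $\beta-1$.
So $\chi\ge0$ on $[0,\beta-1]$ and $\chi\ge1/(2\beta)$ on $[1,\beta-1]$.

Let $M:=\max(x-2,\beta-2-x)$, so that $M\ge M_0:=\beta/2-2$.
We have $\abs{u-x}\ge M$ on one of the intervals $[1,2]$ and $[\beta-2,\beta-1]$.
Thus the integral over $[0,\beta-1]$ is at least $M^r/(2\beta)$.
For $u=\beta-2+v$ with $v\ge0$, we have $\abs{u-x}\le M+v$ and $\chi(u)\ge-e^{-u}$.
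The negative part of the integral is therefore at most
\[
e^{2-\beta}M^r\int_0^\infty\Big(1+\frac v{M_0}\Big)^re^{-v}\diff v
\le e^{2-\beta}M^r\,\frac{e^{M_0}\Gamma(r+1)}{M_0^r}
=M^r\,\frac{e^{-\beta/2}\Gamma(p-1)}{M_0^{p-2}}.
\]
By \eqref{eqn_explicit}, this does not exceed $M^r/(2\beta)$.
\end{prf}

The next proof uses the localization theorem of Fradelizi and Gu\'edon \cite{FG} in the following form.
Let $Q\subset\R^k$ be compact and convex, let $\varphi:Q\to\R$ be upper semicontinuous, and let $f:Q\to\R$ be continuous.
Consider the log-concave laws on $Q$ under which $\varphi$ has nonnegative integral.
If there are any, then the largest integral of $f$ among them is attained by one that is supported on a point or a segment.

\begin{prp}
\label{prp_logconcave}
If $\mu$ is log-concave and $f$ is $\beta$-regular, then $\PP{f(X)\ge\E{f(X)}}\ge e^{-\beta}$.
\end{prp}

\begin{prf}
We show that, for compactly supported log-concave $\mu$,
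\begin{equation}
\label{eqn_quantile}
\PP{f(X)\le c}\ge1-e^{-\beta}\quad\implies\quad\E{f(X)}\le c.
\end{equation}
Conditioning on large balls then gives the same implication for any log-concave $\mu$, with a strict inequality in the hypothesis.
Letting $c$ increase to $\E{f(X)}$ yields the proposition.

Apply localization with $\varphi=\mathbf 1_{\{f\le c\}}-(1-e^{-\beta})$.
Restrictions of $f$ to lines are $\beta$-regular, and \eqref{eqn_quantile} is trivial for a point mass.
So we may assume that $k=1$ and that $\mu$ has a density.

Let $[x_-,x_+]$ be the intersection of $\{f\le c\}$ with the support.
If it has full measure, we are done.
Otherwise, choose $x_0\in[x_-,x_+]$ that divides its mass in the ratio $\PP{X<x_-}:\PP{X>x_+}$.
Conditioning on either side of $x_0$ that has positive mass leaves the probability of $[x_-,x_+]$ unchanged.
It suffices to treat each such conditional law.
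After an affine change of variable, we may thus assume that
\[
X\ge0,\qquad\PP{X>\beta}\le e^{-\beta},\qquad f\le c\ \text{ on }[0,\beta].
\]

The function $-\log\PP{X>x}$ is convex.
Its inverse $\psi$, taken on the support, is concave and nondecreasing, and $\psi(Z)$ has law $\mu$.
Moreover, $\psi(0)\ge0$ and $\psi(\beta)\le\beta$.
Such a function is a nonnegative constant plus a positive mixture of the functions $\min(z,t)$, $t\in(0,\infty]$.
Since $\psi(\beta)\le\beta$, it is an average, with respect to a probability measure, of the constants $0$ and $\beta$ and of the functions
\[
\psi_t(z):=\beta\,\frac{\min(z,t)}{\min(\beta,t)},\qquad t\in(0,\infty].
\]
By Jensen's inequality, it remains to check that $\E{f(\psi_t(Z))}\le c$ for all $t$.

For $t\le\beta$ this holds because $\psi_t$ takes values in $[0,\beta]$.
For $t=\infty$ it follows from \eqref{eqn_regular}.
For $t\ge\beta$ we have
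\[
\E{f(\psi_t(Z))}=f(0)+\int_0^tf'(u)e^{-u}\diff u.
\]
Since $f'$ can only change sign from negative to positive, the maximum over $t\in[\beta,\infty]$ is attained at an endpoint.
\end{prf}

For Gaussian noise and quadratic functions, the constant is larger.
A positive absolute lower bound for quadratic forms is given in \cite{He}, and related extremal problems are solved in \cite{Szekely}.
The upper bound below is a case of \cite{Kwapien}.
The proposition serves only to evaluate \eqref{eqn_thresholds}; we claim no priority for it and include a proof for completeness.
The contour in the proof is the steepest descent curve, called the spine in \cite{Kwasnicki}.

\begin{prp}
\label{prp_gauss}
If $X$ is Gaussian and $q$ is a convex quadratic with $q(X)$ not almost surely constant, then
\[
\PP{\abs g\ge1}\le\PP{q(X)>\E{q(X)}}\le\tfrac12.
\]
\end{prp}

\begin{prf}
Write $Y:=q(X)-\E{q(X)}=\sum_j\big(\lambda_j(g_j^2-1)+b_jg_j\big)$, with independent standard Gaussians $g_j$ and $\lambda_j\ge0$.
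As $Y$ has no atoms, we may assume by approximation that all $\lambda_j>0$.
The cumulant generating function of $Y$ extends to the upper half-plane as
\begin{equation}
\label{eqn_cumulant}
\Lambda(z)=\sum_j\big(h(w_j)+c_jw_jh'(w_j)\big),\qquad h(w):=-\frac{w+\log(1-w)}2,
\end{equation}
where $w_j=2\lambda_jz$ and $c_j=b_j^2/(4\lambda_j^2)$.
Note that
\[
2wh'(w)=\frac{w^2}{1-w}=\frac1{1-w}-1-w.
\]
In particular, $\abs{e^{\Lambda(z)}}=O(\abs z^{-1/2})$ as $z\to\infty$ in the first quadrant.

\textit{The contour.}
The last identity and $h(w)=\int_0^1wh'(uw)\diff u$ give
\[
\frac{\im\Lambda(z)}{\im z}=\int\big(\abs{1-uz}^{-2}-1\big)\,\sigma(\mathrm du),
\]
where $\sigma$ is a finite measure on $(0,u_*]$, $u_*:=2\max_j\lambda_j$, that dominates half of Lebesgue measure there.
For $z=re^{i\theta}$, this expression has a negative derivative in $\theta\in(0,\pi)$ and is negative at $\theta=\pi/2$.
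Its limit as $\theta\to0$ is positive if $ru_*<1$ and is $+\infty$ otherwise.
So it has a unique zero $\theta(r)\in(0,\pi/2)$, which depends smoothly on $r$.

Write $I=\im\Lambda$ in the coordinates $(\log r,\theta)$.
By the Cauchy--Riemann equations, the derivative of $\Lambda(re^{i\theta(r)})$ in $\log r$ is $I_\theta+I_{\log r}^2/I_\theta<0$.
Thus $\tau:=-\Lambda$ increases from $0$ to $\infty$ along the curve $re^{i\theta(r)}$.
Let $\Theta(\tau)$ be the argument of the corresponding point.

The inversion formula \cite{GilPelaez} reads
\[
\PP{Y>0}=\frac12+\frac1\pi\lim_{\eps\to0}\im\int_{i\eps}^{i/\eps}e^{\Lambda(z)}\frac{\diff z}z.
\]
Move the path of integration to the curve, joining the endpoints by circular arcs.
To the imaginary part, the small arc contributes $\theta(\eps)-\pi/2+o(1)$, the large arc contributes $o(1)$, and the curve contributes $\int e^{-\tau}\diff\Theta$.
Integration by parts gives
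\begin{equation}
\label{eqn_angle}
\PP{Y>0}=\frac1\pi\int_0^\infty\Theta(\tau)e^{-\tau}\diff\tau.
\end{equation}
Since $\Theta<\pi/2$, the upper bound follows.

\textit{The comparison.}
Fix $\theta\in(0,\pi/2)$.
Let $\mathcal W$ be the closed cone of complex numbers with argument in $[2\theta,\pi+\theta]$.
It is convex and meets the real axis in $(-\infty,0]$.
Put $y(\rho):=h(\rho e^{i\theta})$.
The argument of $y'(\rho)$ equals $2\theta-\arg(1-\rho e^{i\theta})$, which increases strictly from $2\theta$ to $\pi+\theta$.
Hence all forward increments of $y$ lie in $\mathcal W$.
Also, $\im y$ first increases and then decreases to $-\infty$.
So there is a unique $\rho_*>0$ with $y(\rho_*)$ real, and we set $T(\theta):=-y(\rho_*)$.

For $\arg z=\theta$, each summand of \eqref{eqn_cumulant} has the form $\zeta=y(\rho)+c\,y'(\rho)$ with $\rho>0$ and $c\ge0$, and so lies in $\mathcal W$.
We claim that $\im\zeta\le0$ implies $\zeta\in-T(\theta)+\mathcal W$.
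This is clear if $\rho\ge\rho_*$.
If $\rho<\rho_*$, then $\im y(\rho)>0$, so $y'(\rho)$ must point downwards and to the left.
On $[\rho,\rho_*]$ the curve descends more steeply than its tangent at $\rho$.
That tangent therefore meets the real axis to the left of $-T(\theta)$.
The point $\zeta$ lies on the tangent at or beyond this crossing, which proves the claim.

If $\Lambda(z)$ is real, some summand has $\im\zeta\le0$.
Then $\Lambda(z)\in-T(\theta)+\mathcal W$, that is, $\Lambda(z)\le-T(\theta)$.
We have shown that $T(\Theta(\tau))\le\tau$ for all $\tau>0$.

Let $\Theta_*$ be the angle function of $Y=g^2-1$, for which $\Lambda(z)=h(2z)$.
By definition, $T(\Theta_*(\tau))=\tau$, and $\Theta_*$ takes every value in $(0,\pi/2)$.
Thus $\Theta_*$ is a continuous bijection with inverse $T$.
It is decreasing, since $h(w)\sim w^2/4$ forces $\Theta_*(0+)=\pi/2$.
Consequently $\Theta\ge\Theta_*$, and \eqref{eqn_angle} gives $\PP{Y>0}\ge\PP{g^2>1}$.
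\end{prf}

We can now answer the question for the second moment.

\begin{thm}[Exact threshold for the direct theorem]
\label{thm_direct}
Let $\mu$ have finite second moments and let $\eta\in(0,1)$.
\begin{enumerate}
\item[i)] Let $\eta<\eta_-(\mu)$, or let $\eta=\eta_-(\mu)$ and $\mu$ have connected support. Then every system \eqref{eqn_sys} with noise law $\mu$ that has an $\eta$-LF is mean-square stabilizable by a linear policy.
\item[ii)] Let $\eta>\eta_-(\mu)$. Then there is a system $S_{t+1}=F(X_t)S_t$ with noise law $\mu$ for which $\nrm{\bullet}$ is an $\eta$-LF with goal $\{0\}$, and yet $\nrm{S_t}\to\infty$ almost surely for every $s_0\ne0$.
\item[iii)] For every Gaussian law other than a point mass, $\eta_-(\mu)=\PP{\abs g\ge1}=0.3173\ldots$ For every log-concave law, $\eta_-(\mu)\ge e^{-2}$, with equality for the exponential law.
\end{enumerate}
\end{thm}

\begin{prf}
Part i) is Proposition~\ref{prp_transfer} for the class of Example~\ref{exm_quadratic}.
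The lower bounds in iii) follow from Proposition~\ref{prp_gauss} and from Proposition~\ref{prp_logconcave} with $\beta=2$.
They are attained by $g^2$ and by $(Z-1)^2$, respectively.

For ii), choose a convex quadratic $q$ and $\delta>0$ with $\PP{q(X)\ge\E{q(X)}-\delta}<\eta$.
By Fatou's lemma, this inequality persists when a small positive multiple of $\nrm x^2$ is added to $q$.
Dropping a constant, we may thus assume that $q(x)=\nrm{y(x)}^2$ for an affine map $y:\R^k\to\R^k$.
Put $M:=\E{q(X)}$, and note that $M>\delta$.

Take real skew-symmetric matrices $J_1,\dots,J_k$ with $J_j^2=-I$ and $J_iJ_j=-J_jJ_i$ for $i\ne j$.
For instance, left multiplication by the generators of the real Clifford algebra gives such matrices of size $2^k$.
Then, for all $\eps>0$, $x$ and $s$,
\begin{equation}
\label{eqn_clifford}
\nrm{F_\eps(x)s}^2=(1+\eps q(x))\nrm s^2,\qquad F_\eps(x):=I+\sqrt\eps\sum_jy_j(x)J_j.
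\end{equation}
Let $F:=(1+\eps(M-\delta/2))^{-1/2}F_\eps$.
The event $q(X)<M-\delta$ has probability greater than $1-\eta$, and on it the norm contracts by a fixed factor.
So $\nrm{\bullet}$ is an $\eta$-LF.
However, $\log\nrm{S_t}^2$ is a random walk with mean step
\[
\E{\log(1+\eps q(X))}-\log(1+\eps(M-\delta/2))=\eps\delta/2+o(\eps),
\]
by dominated convergence.
For small $\eps$ this is positive, and the law of large numbers completes the proof.
\end{prf}

In particular, asking only for almost sure convergence, instead of convergence in mean square, would not raise the threshold.

\begin{exm}
Let the noise be scalar and standard Gaussian, and let
\[
S_{t+1}=\frac1{\sqrt{1.0095}}\begin{pmatrix}1&-X_t/10\\X_t/10&1\end{pmatrix}S_t.
\]
The norm contracts by a fixed factor whenever $\abs{X_t}\le0.97$, which has probability greater than $2/3$.
Yet $\E{\log(1+g^2/100)}\ge0.00985>\log1.0095$, so every nonzero trajectory diverges almost surely.
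By Theorem~\ref{thm_direct}, no uncontrolled linear Gaussian system can behave in this way with $0.69$ in place of $2/3$, whatever the dimension and the Lyapunov function.
\end{exm}

We turn to higher moments.
Say that $\eta$ \textit{certifies the $p$-th moment} if every system \eqref{eqn_sys} with log-concave noise that has an $\eta$-LF is stabilizable in $p$-th mean.
If $\eta$ has this property, then so does every smaller value.
Let $\eta_p$ be the supremum of such $\eta$.

\begin{thm}[Moments certified under log-concave noise]
\label{thm_moments}
Let $p\ge2$.
If $\beta>1$ satisfies \eqref{eqn_twopoint}, then $e^{-\beta}$ certifies the $p$-th moment.
In particular, $\eta_p>0$.
Moreover, $\eta_2=e^{-2}$ and
\[
\lim_{p\to\infty}\frac1p\log\frac1{\eta_p}=2b_*=0.5569\ldots,
\]
where $b_*$ is the positive root of $1+b+\log b=0$.
\end{thm}

\begin{prf}
The first claim follows from Propositions~\ref{prp_transfer}, \ref{prp_regular} and~\ref{prp_logconcave}, since log-concave laws have connected support.
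For each $p$, condition \eqref{eqn_explicit} holds for large $\beta$, so $\eta_p>0$.
The value of $\eta_2$ follows from Theorem~\ref{thm_direct}.

Let $b>b_*$ and $\beta=2bp$.
By Stirling's formula,
\[
\log\frac{(\beta/2-2)^{p-2}}{2\beta\,\Gamma(p-1)e^{-\beta/2}}=p\,(1+b+\log b)+O(\log p).
\]
So \eqref{eqn_explicit} holds for large $p$, and then $\eta_p\ge e^{-2bp}$.

Let $0<b<b_*$, and consider the scalar system
\[
S_{t+1}=\frac{X_t-bp}{bp+1}\,S_t
\]
with exponential noise of mean one.
Its state contracts by a fixed factor whenever $X_t\le2bp$.
Thus $\abs{\bullet}$ is an $e^{-2bp}$-LF.
Integrating only over $Z\ge bp$, we get
\[
\E{\abs{\frac{Z-bp}{bp+1}}^p}\ge\frac{e^{-bp}\,\Gamma(p+1)}{(bp+1)^p}=\exp\big(-p\,(1+b+\log b)+O(\log p)\big).
\]
For large $p$ this exceeds one.
The $p$-th moment of the state then diverges, so $\eta_p\le e^{-2bp}$.
\end{prf}

Consequently, as $\eta\to0$, the supremum of the certified moment orders is asymptotic to $\log(1/\eta)/(2b_*)$, where $1/(2b_*)=1.795\ldots$

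\begin{exm}
For $p=4$ and $\beta=7/2$, the right side of \eqref{eqn_twopoint} minus the left side equals $9u^2+7u+23/8$ with $u=1-x$.
This is positive, and $e^{-7/2}>0.03$.
Hence, under any log-concave noise, decay with probability $0.97$ implies that \eqref{eqn_sys} is stabilizable in fourth mean.
\end{exm}

\subsection{Corresponding converse Lyapunov results}

We now start from a stabilizer and ask with what probability some Lyapunov function can be made to decay.

\begin{thm}[Exact threshold for the converse theorem]
\label{thm_converse}
Let $\mu$ have finite second moments and let $\eta\in(0,1)$.
\begin{enumerate}
\item[i)] Let $\eta\ge\eta_+(\mu)$. If \eqref{eqn_sys} is mean-square stabilizable by a linear policy, then it has an $\eta$-LF. The goal can be taken to be an ellipsoid, which reduces to $\{0\}$ when $B=0$.
\item[ii)] Let $\eta<\eta_+(\mu)$. Then there is a mean-square exponentially stable system $S_{t+1}=F(X_t)S_t$ with noise law $\mu$ that has no $\eta$-LF with any compact goal.
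\item[iii)] For every Gaussian law other than a point mass, $\eta_+(\mu)=1/2$. For every log-concave law, $\eta_+(\mu)\le1-1/e$, with equality for the exponential law.
\end{enumerate}
\end{thm}

\begin{prf}
For i), let $a=Ks$ be the stabilizing policy.
Let $U(s):=\sum_{t\ge0}\E{\nrm{S_t}^2}$ for the closed loop with $B=0$ and $S_0=s$.
This is a positive definite quadratic form, and
\[
\E{U((F(X)+G(X)K)s)}=U(s)-\nrm s^2\le\lambda^2U(s)
\]
for some $\lambda\in(0,1)$.
Put
\[
r:=\frac{\E{U(B(X))}^{1/2}}{1-\lambda},\qquad\G:=\{\sqrt U\le r\},\qquad L:=(\sqrt U-r)_+.
\]
The function $L$ is the distance to $\G$ in the norm $\sqrt U$, so it lies between two positive multiples of $d_\G$.
For fixed $s$, the map $x\mapsto U(\Phi(s,Ks,x))$ is a convex quadratic.
Thus, with probability at least $1-\eta_+(\mu)$,
\[
U(\Phi(s,Ks,X))^{1/2}\le\E{U(\Phi(s,Ks,X))}^{1/2}\le\lambda\sqrt{U(s)}+(1-\lambda)r.
\]
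On this event $L(\Phi(s,Ks,X))\le\lambda L(s)$, as required.

For ii), choose $q$ and $\delta>0$ with $\PP{q(X)>M+\delta}>\eta$, where $M=\E{q(X)}$.
As in Theorem~\ref{thm_direct}, we may take $q=\nrm y^2$ with $y$ affine.
Let $F:=(1+M+\delta)^{-1/2}F_1$, with $F_1$ from \eqref{eqn_clifford}.
Each step multiplies the second moment by $(1+M)/(1+M+\delta)<1$.
If an $\eta$-LF existed, every set $D(s)$ of Proposition~\ref{prp_paths} would meet $\{q>M+\delta\}$.
There would then be a favorable sequence with nondecreasing norm from every $s_0$.
For $\nrm{s_0}>R$, this contradicts that proposition.

The Gaussian claim in iii) follows from Proposition~\ref{prp_gauss}, with equality for linear $q$.
The log-concave claim is a form of Gr\"unbaum's inequality \cite{Grunbaum} and has the following standard proof.
The function $P(c):=\PP{q(X)\le c}$ is log-concave, and $P(q(X))$ stochastically dominates a uniform variable on $[0,1]$.
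By Jensen's inequality,
\[
\log P(\E{q(X)})\ge\E{\log P(q(X))}\ge-1.
\]
Equality holds for $X=Z$ and $q(x)=-x$.
\end{prf}

\begin{rem}
The systems in part ii) converge exponentially fast almost surely, so their convergence certificates are tractable in the sense of \cite{OY}.
Thus, for compact goals, the success probability of a stabilizer does not carry over to the one-step decay probability in the way asserted in \cite[Theorem 1]{OY}.
For linear mean-square stabilizers of \eqref{eqn_sys}, Theorem~\ref{thm_converse} gives the decay probability that can be guaranteed.
\end{rem}

\section{Conclusion}

For linear systems with i.i.d.\ square-integrable coefficients, we determined the decay probability above which a Lyapunov function certifies mean-square stabilizability.
We also determined the decay probability that a linear mean-square stabilizer guarantees in return.
Both numbers depend only on the noise law.
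For log-concave noise, we found the exact asymptotic relation between the failure probability and the order of the certified moment.
The direct results do not extend even to scalar piecewise linear systems.
The exact value of $\eta_p$ for a given $p>2$ remains open, as does the sharp asymptotic constant when the noise is restricted to be Gaussian.

\begin{thebibliography}{99}

\bibitem{BenTal} A.~Ben-Tal, A.~Nemirovski, C.~Roos. Robust solutions of uncertain quadratic and conic-quadratic problems. \textit{SIAM J. Optim.} 13 (2002), 535--560.

\bibitem{Chapman} M.~P.~Chapman, D.~S.~Kalogerias. Risk-aware stability of discrete-time systems. arXiv:2211.12416.

\bibitem{DeKoning} W.~L.~De Koning. Infinite horizon optimal control of linear discrete time systems with stochastic parameters. \textit{Automatica} 18 (1982), 443--453.

\bibitem{FG} M.~Fradelizi, O.~Gu\'edon. The extreme points of subsets of $s$-concave probabilities and a geometric localization theorem. \textit{Discrete Comput. Geom.} 31 (2004), 327--335.

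\bibitem{GilPelaez} J.~Gil-Pelaez. Note on the inversion theorem. \textit{Biometrika} 38 (1951), 481--482.

\bibitem{Gravell} B.~Gravell, P.~Mohajerin Esfahani, T.~Summers. Robust control design for linear systems via multiplicative noise. arXiv:2004.08019.

\bibitem{Grunbaum} B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \textit{Pacific J. Math.} 10 (1960), 1257--1261.

\bibitem{He} S.~He, Z.-Q.~Luo, J.~Nie, S.~Zhang. Semidefinite relaxation bounds for indefinite homogeneous quadratic optimization. \textit{SIAM J. Optim.} 19 (2008), 503--523.

\bibitem{JiangWang} Z.-P.~Jiang, Y.~Wang. A converse Lyapunov theorem for discrete-time systems with disturbances. \textit{Systems Control Lett.} 45 (2002), 49--58.

\bibitem{Kishida} M.~Kishida. Risk-aware stability, ultimate boundedness, and positive invariance. arXiv:2204.07329.

\bibitem{Kushner} H.~J.~Kushner. \textit{Stochastic Stability and Control}. Academic Press, 1967.

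\bibitem{Kwapien} S.~Kwapie\'n. A remark on the median and the expectation of convex functions of Gaussian vectors. In \textit{Probability in Banach Spaces 9}, Birkh\"auser, 1994, 271--272.

\bibitem{Kwasnicki} M.~Kwa\'snicki. Fluctuation theory for L\'evy processes with completely monotone jumps. arXiv:1811.06617.

\bibitem{LS} L.~Lov\'asz, M.~Simonovits. Random walks in a convex body and an improved volume algorithm. \textit{Random Structures Algorithms} 4 (1993), 359--412.

\bibitem{OY} P.~Osinenko, G.~Yaremenko. Some remarks on stochastic converse Lyapunov theorems. arXiv:2506.06053.

\bibitem{Postoyan} R.~Postoyan, L.~Bu\c{s}oniu, D.~Ne\v{s}i\'c, J.~Daafouz. Stability analysis of discrete-time infinite-horizon optimal control with discounted cost. \textit{IEEE Trans. Automat. Control} 62 (2017), 2736--2749.

\bibitem{Singh} S.~Singh, Y.~Chow, A.~Majumdar, M.~Pavone. A framework for time-consistent, risk-sensitive model predictive control: theory and algorithms. \textit{IEEE Trans. Automat. Control} 64 (2019), 2905--2912.

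\bibitem{Szekely} G.~J.~Sz\'ekely, N.~K.~Bakirov. Extremal probabilities for Gaussian quadratic forms. \textit{Probab. Theory Related Fields} 126 (2003), 184--202.

\bibitem{Teel} A.~R.~Teel, J.~P.~Hespanha, A.~Subbaraman. A converse Lyapunov theorem and robustness for asymptotic stability in probability. \textit{IEEE Trans. Automat. Control} 59 (2014), 2426--2441.

\end{thebibliography}

\end{document}
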